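# THE CONVERGENCE BALL OF THE NEWTON-ARITHMETIC MEAN METHOD AT SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-arithmetic mean method built from a forward and a backward SOR sweep, $0<\omega<2$, at a solution whose Jacobian is symmetric and nonsingular with positive diagonal. By the Ostrowski–Reich theorem, either sweep alone is unstable at a saddle point. We show that their mean can still have a convergence ball there, for every $\omega$. Under the usual nonsingularity assumption on the mean, we determine the possible negative eigenvalues of the diagonally scaled Jacobian at an attracting solution, the dimension being free. They must be even in number and smaller than $1-2/\omega$, and every such list occurs. In three variables attracting saddle points exist exactly when $\omega>4/3$. A Gauss–Seidel example in five variables is given.

*2020 Mathematics Subject Classification:* 65H10, 65F10, 15A63.

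*Key words and phrases:* Newton-arithmetic mean method, convergence ball, saddle point, Morse index, Ostrowski–Reich theorem.

## 1. Introduction

Let $F$ be a continuously differentiable map from an open subset of $\mathbb R^k$ to $\mathbb R^k$. We wish to approximate a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

at which $F'$ is invertible. Galligani's Newton-arithmetic mean method (NAM) [3] uses two splittings $F'(x)=M_i(x)-N_i(x)$, $i=1,2$. It treats the $n$th Newton equation by $j_n\ge1$ inner steps, each of which averages the two splitting steps. With $H_i=M_i^{-1}N_i$ and $H=\frac12(H_1+H_2)$, it reads

$$x_{n+1}=x_n-\bigl(I-H(x_n)^{j_n}\bigr)F'(x_n)^{-1}F(x_n). \tag{1.2}$$

We call $(j_n)$ the *schedule*, and write $U(x^*,r)$ for the open ball. The solution is *attracting* if for every $\varepsilon>0$ there is $r>0$ such that all sequences starting in $U(x^*,r)$ stay in $U(x^*,\varepsilon)$ and converge to $x^*$. It is *unstable* if, for some $\varepsilon>0$, there are sequences starting arbitrarily close to $x^*$ that leave $U(x^*,\varepsilon)$.

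Convergence balls for (NAM) were found by Chen and Sun [2] and enlarged by Argyros and George [1]. Section 3 of [1] assumes both that the spectral radii $\rho(H_1),\rho(H_2)$ are less than one and that $H$ is convergent. This suggests a question. *At which solutions can the mean have a convergence ball although neither of its constituents has one?*

For unrelated splittings one could simply arrange $H_2=-H_1$. We therefore take the standard pair, the forward and backward SOR splittings

$$M_i(x)=\omega^{-1}D(x)+E_i(x),\qquad i=1,2, \tag{1.3}$$

where $D,E_1,E_2$ are the diagonal, strictly lower and strictly upper parts of $F'$. We denote the following conditions by (S):

- $0<\omega<2$;
- $J=F'(x^*)$ is symmetric and nonsingular, and its diagonal $D=D(x^*)$ is positive;
- $M_1(x^*)+M_2(x^*)$ is nonsingular.

The last condition says that $M_1^{-1}+M_2^{-1}$ is invertible at $x^*$, which [1] also requires. The number $p$ of negative eigenvalues of $J$ is its *index*. For $F=\nabla f$ it is the Morse index of $x^*$, and we call $x^*$ a *saddle point* whenever $p>0$.

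The Ostrowski–Reich theorem [9, 10] states that $\rho(H_i(x^*))<1$ if and only if $p=0$. So the first assumption of [1] confines the method to minimizers. In that case the mean is known to converge [11]; see [7] for multisplittings of positive definite matrices. Avoidance of strict saddle points by cyclic coordinate descent is proved in [6]. For indefinite matrices, Wathen [12] showed that a convergent symmetric splitting must preserve inertia. We know of no earlier work that decides whether the mean of two SOR sweeps can converge for an indefinite matrix.

It can. For

$$J=\begin{pmatrix}3&4&4\\4&3&4\\4&4&3\end{pmatrix},\qquad \omega=\frac95, \tag{1.4}$$

the eigenvalues of $J$ are $11,-1,-1$, so both sweeps diverge. Yet $H$ has characteristic polynomial $(z-\frac{74}{125})(z^2-\frac{58}{125}z+\frac{32}{125})$, and $\rho(H)=0.592$.

Our main result, Theorem 2.6, takes the place of the Ostrowski–Reich theorem for the mean. Fix $\omega$. Negative numbers $\lambda_1,\dots,\lambda_p$ are the negative eigenvalues of $D^{-1}J$ at some attracting solution satisfying (S), in some dimension, if and only if

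$$p\ \text{ is even}\qquad\text{and}\qquad \lambda_i<1-\frac2\omega\quad\text{for all } i. \tag{1.5}$$

The parity rule resembles the Thomson–Tait theorem that gyroscopic forces can stabilize only equilibria of even index (see [5]). The mechanism is visible at $\omega=2$. There the two sweeps are mutually inverse isometries of the form $x^TJx$. On a negative plane they may be rotations by $\pm\theta$, whose mean is $(\cos\theta)I$. Section 3 treats changes of variables, small dimensions and the Gauss–Seidel case.

All matrices are real, $\succ$ is the order of quadratic forms, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm unless stated otherwise. For a nonsingular $M$ and a symmetric $J$ put

$$H_1=I-M^{-1}J,\qquad H_2=I-M^{-T}J,\qquad H=I-GJ,$$

$$G=\tfrac12(M^{-1}+M^{-T})=\tfrac12M^{-1}(M+M^T)M^{-T}. \tag{1.6}$$

For $M=M_1(x^*)$ these $H_1,H_2,H$ are the iteration matrices at $x^*$, and $M+M^T-J=(2/\omega-1)D\succ0$. Replacing $(M,J)$ by $(P^TMP,P^TJP)$ replaces $H$ by $P^{-1}HP$. We need two auxiliary lemmas. The first rests on the classical identity behind [9, 10].

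**Lemma 1.1.** *Let $J$ be nonsingular and $\Delta=M+M^T-J\succ0$.*

*(i) We have $H_i^TJH_i\prec J$ for $i=1,2$. If $J$ has a negative eigenvalue, then $\rho(H_i)>1$.*

*(ii) If $\Delta=I$, $J\succeq cI$ with $c>0$, and $\|M\|\le b$, then $\|M^{-1}\|\le2$ and $\|H^j\|\le(2b/c)^{1/2}(1-c/b^2)^{j/2}$ for all $j\ge 1$.*

*Proof.* Expansion gives $J-H_1^TJH_1=(M^{-1}J)^T\Delta(M^{-1}J)\succ0$, and likewise for $H_2$. Hence $H_i^TJH_i\preceq\lambda^2J$ for some $\lambda>1$. If $y^TJy<0$, then $|H_i^ny|$ grows at least like a multiple of $\lambda^n$. This proves (i).

In (ii), $x^TMx\ge|x|^2/2$ gives $\|M^{-1}\|\le2$. Also $|M^{-1}Jx|^2\ge(c/b^2)x^TJx$, and the same holds with $M^T$. So $H_1$, $H_2$ and their mean have norm at most $(1-c/b^2)^{1/2}$ with respect to $(x^TJx)^{1/2}$. Finally, $cI\preceq J\preceq2bI$. $\square$

**Lemma 1.2.** *Let $M$ and $Y=M+M^T$ be nonsingular, $K=M-M^T$ and $J=Y-I$. If $Y-2I-K^TY^{-1}K\succ0$, then $\rho(H)<1$.*

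*Proof.* Let $Y$ have $p$ negative and $q$ positive eigenvalues. The matrix

$$W=G^{-1}=2M^TY^{-1}M=\tfrac12(Y+K^TY^{-1}K)$$

has the same inertia. By hypothesis $S=J-W\succ0$. Choose a basis in which the forms $S$ and $W$ are $I$ and $\operatorname{diag}(w_i)$. Then $H=-W^{-1}S$ has eigenvalues $-1/w_i$.

The matrix $W+S=Y-I$ has at least $p$ negative eigenvalues, so every negative $w_i$ is less than $-1$. The form $W-S=I+K^TY^{-1}K$ is positive definite on the preimage under $K$ of the positive spectral subspace of $Y$. This preimage has dimension at least $q$, so every positive $w_i$ exceeds $1$. $\square$

## 2. Local convergence of (NAM)

We first reduce the question to the spectral radius of $H(x^*)$, for all schedules at once. Put $v(x)=x-x^*-F'(x)^{-1}F(x)$, so that $v(x)=o(|x-x^*|)$. With $e_n=x_n-x^*$, formula (1.2) becomes

$$e_{n+1}=H(x_n)^{j_n}\bigl(e_n-v(x_n)\bigr)+v(x_n). \tag{2.1}$$

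**Theorem 2.1.** *Let $H(\cdot)$ in (1.2) be any matrix function continuous near $x^*$.*

*(i) If $\rho(H(x^*))<1$, then $x^*$ is attracting for every schedule.*

*(ii) If $\rho(H(x^*))>1$, then $x^*$ is unstable for every schedule.*

*Proof.* (i) In a suitable norm, and on a small ball, $\|H(x)\|\le a_2<1$ and $\|I-H(x)\|\le a_1$. Then $\|I-H(x)^j\|\le a_1(1-a_2^j)/(1-a_2)$. On a smaller ball,

$$\|v(x)\|\le\kappa\,\frac{1-a_2}{a_1}\|x-x^*\|\quad\text{with }\kappa<1.$$

There (2.1) gives

$$\|e_{n+1}\|\le\bigl(a_2^{j_n}+\kappa(1-a_2^{j_n})\bigr)\|e_n\|\le\bigl(a_2+\kappa(1-a_2)\bigr)\|e_n\|.$$

(ii) Choose $\lambda\in(1,\rho(H(x^*)))$ different from the moduli of all eigenvalues. Split $\mathbb R^k$ into the spectral subspaces for moduli above and below $\lambda$. Let $Q$ be the difference of the squares of adapted Euclidean norms on these subspaces. Then $Q$ takes positive values, and $Q(H(x^*)y)-\lambda^2Q(y)$ is positive definite. By continuity there are $c>0$ and a ball about $x^*$ on which

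$$Q(H(x)y)\ge\lambda^2Q(y)+c\bigl(|y|^2+|H(x)y|^2\bigr)\quad\text{for all }y.$$

Write $e=x-x^*$, $v=v(x)$ and $y_i=H(x)^i(e-v)$. Since $v=o(|y_0|)$, we may shrink the ball so that

$$|Q(y+v)-Q(y)|\le\frac{c}{4\lambda^2}\bigl(|y_0|^2+|y|^2\bigr)\quad\text{for all }y. \tag{2.2}$$

Suppose $Q(e)>0$. Taking $y=y_0$ in (2.2), we obtain the case $i=1$ of

$$Q(y_i)\ge\lambda^2Q(e)+\tfrac c2\bigl(|y_0|^2+|y_i|^2\bigr).$$

The other cases follow by induction, because $Q(y_i)>0$ implies $Q(y_{i+1})\ge Q(y_i)+c|y_{i+1}|^2$. By (2.2) again, $Q(y_i+v)\ge\lambda^2Q(e)$ for all $i\ge1$.

Thus, if $Q(e_0)>0$, then $Q(e_n)\ge\lambda^{2n}Q(e_0)$ as long as the iterates remain in the ball. They must therefore leave it. $\square$

**Remark 2.2.** Part (i) is classical in substance [8]. Under the radius and center Lipschitz conditions of [1] with constants $L$ and $L_0$, we have $\|v(x)\|\le L\|e\|^2/(2(1-L_0\|e\|))$. So the proof gives the radius

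$$r=\frac{2(1-a_2)}{La_1+2L_0(1-a_2)},$$

provided the hypotheses hold on $U(x^*,r)$. Corollary 3.5 of [1] has $(1-a_2)^2$ in both places.

Part (ii) and Lemma 1.1 show that, under (S), every saddle point is unstable for both Newton–SOR methods, that is, for (1.2) with $H_1$ or $H_2$ in place of $H$.

Next we prove that (1.5) is necessary.

**Theorem 2.3.** *Let $J$ be symmetric and nonsingular of index $p$, let $M$ be nonsingular with $M+M^T-J\succ0$, and suppose $\rho(H)\le1$. Then $p$ is even. If $M+M^T$ is nonsingular, it also has index $p$.*

*Proof.* Put $[x,y]=x^TJy$ and $C=H_1$. The adjoint of $C$ for this form is $H_2$. So $H$ is the selfadjoint part of $C$, and $[Hx,x]=[Cx,x]$. By Lemma 1.1,

$$[Cx,Cx]<[x,x]\qquad(x\ne0). \tag{2.3}$$

Inequality (2.3) survives small perturbations of $C$. Replace $C$ by $tC+S$, where $t<1$ is close to $1$ and $S$ is small and selfadjoint for $[\cdot,\cdot]$. This replaces $H$ by $tH+S$.

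Selfadjoint matrices with simple spectrum are dense among the selfadjoint ones. Indeed, the discriminant is a polynomial that is nonzero at a suitable diagonal matrix in a $J$-orthogonal basis. We may therefore assume that $H$ has simple eigenvalues and that $\rho(H)<1$.

Extend the form bilinearly to $\mathbb C^k$. Eigenvectors of $H$ for distinct eigenvalues are orthogonal, so each eigenvector $z$ has $[z,z]\ne0$. For each pair $\zeta,\bar\zeta$ of nonreal eigenvalues, scale the eigenvector $z=a+ib$ of $\zeta$ so that $[z,z]=-2$. Since $[z,\bar z]=0$, we get

$$[a,a]=-1,\qquad[b,b]=1,\qquad[a,b]=0,\qquad[Ha,a]=(\operatorname{Re}\zeta)[a,a].$$

Let $V$ be spanned by these vectors $a$ and by the real eigenvectors of negative square. These vectors are mutually orthogonal for both $[x,y]$ and $[Hx,y]$. Hence $V$ is negative definite of dimension $p$, its orthogonal complement is positive definite, and

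$$|[Cx,x]|=|[Hx,x]|<|[x,x]|\qquad(0\ne x\in V). \tag{2.4}$$

Let $\Pi$ be the $J$-orthogonal projection onto $V$. If $p$ were odd, $\Pi C|_V$ would have a real eigenvalue $\gamma$, with eigenvector $x$. Then $[Cx,x]=\gamma[x,x]$, so $|\gamma|<1$ by (2.4). On the other hand,

$$\gamma^2[x,x]=[\Pi Cx,\Pi Cx]\le[Cx,Cx]<[x,x]<0,$$

so $|\gamma|>1$. This contradiction shows that $p$ is even.

The last assertion is the inertia argument of [12], applied to the original $H$. If $M+M^T$ is nonsingular, then $GJ=I-H$ has no eigenvalue in $(-\infty,0]$. So $J+tG^{-1}$ is nonsingular for all $t\ge0$, and $J$ and $G$ have the same inertia. By (1.6), $G$ is congruent to $M+M^T$. $\square$

For the converse we normalize $M+M^T-J=I$. For a nonsingular $M$, write

$$\mathcal J(M)=M+M^T-I,\qquad \mathcal H(M)=I-\tfrac12(M^{-1}+M^{-T})\mathcal J(M).$$

Both maps respect direct sums and orthogonal similarities. If $M$ is lower triangular with constant diagonal $m=1/(2-\omega)$, then $\mathcal J(M)$ has diagonal $2m-1=\omega m$. So $M$ is exactly the forward SOR matrix of $\mathcal J(M)$ with parameter $\omega$.

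We first construct examples with unequal diagonal entries, which amounts to allowing a separate relaxation parameter for each unknown.

**Lemma 2.4.** *For any $\eta_1,\eta_2>0$ there is a lower triangular $3\times3$ matrix $T$ with diagonal entries greater than $\frac12$ such that $\rho(\mathcal H(T))<1$ and the negative eigenvalues of $\mathcal J(T)$ are $-1-\eta_1$ and $-1-\eta_2$.*

*Proof.* Let $M=\frac12(Y+K)$, where

$$Y=\operatorname{diag}(6t,-\eta_1,-\eta_2),\qquad K=t\begin{pmatrix}0&\sqrt{10}&0\\-\sqrt{10}&0&1\\0&-1&0\end{pmatrix}.$$

As $t\to\infty$, the characteristic polynomial of $2M/t$ tends to

$$(z-6)(z^2+1)+10z=(z-1)(z-2)(z-3).$$

So for large $t$ the eigenvalues of $M$ are real and greater than $\frac12$. The quadratic form of $Y-2I-K^TY^{-1}K$ at $y=(y_1,y_2,y_3)$ is

$$6ty_1^2+\frac{t^2}{\eta_1}(y_3-\sqrt{10}\,y_1)^2+\Bigl(\frac{t^2}{\eta_2}-\frac{5t}3\Bigr)y_2^2-\eta_1y_2^2-\eta_2y_3^2-2|y|^2 .$$

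For large $t$ it is at least

$$t\bigl(y_1^2+(y_3-\sqrt{10}\,y_1)^2+y_2^2\bigr)-(2+\eta_1+\eta_2)|y|^2,$$

and hence positive definite. Lemma 1.2 gives $\rho(\mathcal H(M))<1$, and $\mathcal J(M)=Y-I$ has the required negative eigenvalues. By Schur's theorem, $M$ is orthogonally similar to a lower triangular matrix $T$. $\square$

The next lemma equalizes the relaxation parameters without changing the negative spectrum. Each unknown is replaced by a long block, and a sweep through the block imitates one step with a different parameter. The idea is related to the approximation of normal operators by nilpotent ones [4].

**Lemma 2.5.** *Let $T$ be a lower triangular $s\times s$ matrix with diagonal entries $t_i>\frac12$ and $\rho(\mathcal H(T))<1$, and let $m>\frac12$. Then there is a lower triangular matrix $M$ with constant diagonal $m$ such that $\rho(\mathcal H(M))<1$ and $\mathcal J(M)$ is orthogonally similar to the direct sum of $\mathcal J(T)$ and a positive definite matrix.*

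*Proof.* Fix an integer $d$ so large that

$$c=\min_i\min\Bigl\{2t_i-1,\ 2m-1-\frac{2(t_i-m)}d\Bigr\}>0,$$

and put

$$\psi(z)=\frac2d\sum_{l=1}^d\Bigl(1-\frac l{d+1}\Bigr)z^l .$$

Then $\psi(1)=1$. Since the Fejér kernel is nonnegative, $-1/d\le\operatorname{Re}\psi\le1$ on the unit circle.

For $\nu>2d$, let $Z$ be the $\nu\times\nu$ cyclic shift with ones on the subdiagonal, and let $\Psi=\psi(Z)$. The matrix $\Psi$ has zero diagonal. Its strictly upper triangular part $R$ is supported in the upper right $d\times d$ corner, and is nonnegative with row and column sums at most $1$.

Set $B=\Psi-R+R^T$ and $u=\nu^{-1/2}(1,\dots,1)^T$. Then $B$ is strictly lower triangular, $B+B^T=\Psi+\Psi^T$, and

$$\|B\|\le3,\qquad-\tfrac2dI\preceq B+B^T\preceq2I,\qquad(B+B^T)u=2u, \tag{2.5}$$

$$|Bu-u|\le2\sqrt{d/\nu},\qquad|B^Tu-u|\le2\sqrt{d/\nu}. \tag{2.6}$$

Let $P=uu^T$, and let $T_-$ be the strictly lower part of $T$. Define

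$$M=mI+\operatorname{diag}(t_i-m)\otimes B+T_-\otimes P .$$

This matrix is lower triangular with constant diagonal $m$. Define $\widetilde M$ by the same formula with $B$ replaced by $\widetilde B=P+(I-P)B(I-P)$.

By (2.5), $PBP=P$, and the difference

$$B-\widetilde B=PB(I-P)+(I-P)BP$$

is skew-symmetric. By (2.6), its norm tends to zero as $\nu\to\infty$. Hence

$$\mathcal J(M)=\mathcal J(\widetilde M),\qquad\|M-\widetilde M\|\to0 .$$

With respect to the decomposition $(\mathbb R^s\otimes u)\oplus(\mathbb R^s\otimes u^\perp)$, we have

$$\widetilde M=T\oplus M',\qquad M'=\bigoplus_i\bigl(mI+(t_i-m)B'\bigr),$$

where $B'$ is the compression of $B$ to $u^\perp$. By (2.5), $\mathcal J(M')\succeq cI$, and $\|M'\|$ is bounded independently of $\nu$. This proves the assertion about $\mathcal J(M)$.

By Lemma 1.1(ii) and $\rho(\mathcal H(T))<1$, there is $j$ independent of $\nu$ with $\|\mathcal H(\widetilde M)^j\|\le\frac12$. Moreover, $\|\widetilde M^{-1}\|\le\max\{\|T^{-1}\|,2\}$, and $\|\mathcal J(M)\|$ is bounded. So $\mathcal H(\widetilde M)$ is bounded and $\|\mathcal H(M)-\mathcal H(\widetilde M)\|\to0$. Consequently $\|\mathcal H(M)^j\|<1$ for large $\nu$. $\square$

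We can now prove the main result.

**Theorem 2.6.** *Fix $\omega\in(0,2)$ and negative numbers $\lambda_1,\dots,\lambda_p$. For (NAM) with the splittings (1.3), the following are equivalent.*

*(a) There are $k$, $F$ and $x^*$ satisfying (S) such that $x^*$ is attracting for some schedule and the negative eigenvalues of $D^{-1}J$, with multiplicity, are $\lambda_1,\dots,\lambda_p$.*

*(b) The number $p$ is even, and $\lambda_i<1-2/\omega$ for all $i$.*

*If (b) holds, then for all large $k$ there is a symmetric $k\times k$ matrix $J$ with unit diagonal, exactly these negative eigenvalues, and $\rho(H)<1$. For every $C^1$ map with $F(x^*)=0$ and $F'(x^*)=J$, the solution is then attracting for every schedule.*

*Proof.* Assume (a). Theorem 2.1(ii) gives $\rho(H(x^*))\le1$. By Theorem 2.3, $p$ is even and $J+(2/\omega-1)D$ has $p$ negative eigenvalues. The latter statement means that $\lambda_i+2/\omega-1<0$ for all $i$.

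Assume (b). If $p=0$, take $J=I$, for which $H=(1-\omega)I$. Otherwise write

$$\lambda_i=-(2/\omega-1)(1+\eta_i),\qquad \eta_i>0.$$

Group the $\eta_i$ in pairs, and let $T$ be the direct sum of the corresponding matrices from Lemma 2.4. Apply Lemma 2.5 with $m=1/(2-\omega)$, and put $J=(2/\omega-1)\mathcal J(M)$.

This matrix has unit diagonal, and its negative eigenvalues are the $\lambda_i$. Its forward SOR matrix is $(2/\omega-1)M$, so $H=\mathcal H(M)$ and $\rho(H)<1$. Adding an identity block to $J$ gives every larger dimension.

Since $GJ=I-H$ is nonsingular, (S) holds. Theorem 2.1(i) completes the proof. $\square$

**Remark 2.7.** For $p>0$, neither splitting in Theorem 2.6 is convergent, so these solutions lie outside the setting of [1, Section 3]. The condition $\rho(H)<1$ persists under small perturbations of $J$, symmetric or not. No schedule of inner steps removes the attraction. The function $f(x)=\frac12x^TJx+\frac14|x|^4$ shows that it occurs for coercive polynomials.

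## 3. Special cases and applications

Throughout this section (NAM) uses the splittings (1.3). We begin with the range of $\omega$ in which saddle points are excluded.

**Corollary 3.1.** *Let $\beta>0$. Suppose that (S) holds at a saddle point and that the eigenvalues of $D^{-1}J$ are at least $-\beta$. If $\omega\le2/(1+\beta)$, then $x^*$ is unstable for every schedule. For each $\omega$ with $2/(1+\beta)<\omega<2$, some saddle point satisfying these hypotheses is attracting for every schedule.*

*Proof.* In the first case $J+(2/\omega-1)D\succeq0$. So Theorem 2.3 forces $\rho(H)>1$, and Theorem 2.1(ii) applies. In the second case use Theorem 2.6 with $\lambda_1=\lambda_2=-\beta$. $\square$

For $\omega$ near $2$ no extra unknowns are needed, and any given saddle point of even index can be made attracting.

**Theorem 3.2.** *Let $f$ be a $C^2$ function on $\mathbb R^k$ with a nondegenerate critical point $x^*$ of even index $p$, $2\le p<k$. Let $2p/(p+1)<\omega<2$. Then there are linear coordinates in which the Hessian at $x^*$ has unit diagonal and $\rho(H)<1$. In these coordinates $x^*$ is attracting for (NAM) applied to $\nabla f$, for every schedule.*

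*Proof.* By Sylvester's law of inertia, and by adding an identity block, it suffices to find a matrix of order $p+1$ and index $p$ with unit diagonal and $\rho(H)<1$. Let $\mathbf 1$ be the vector of ones and

$$J_c=(1-c)I+c\,\mathbf 1\mathbf 1^T,\qquad\text{so that}\qquad M+M^T=(2/\omega-c)I+c\,\mathbf 1\mathbf 1^T .$$

At $c=2/\omega$ we have $M^{-1}\mathbf 1=w:=\omega(1,-1,1,\dots,1)^T$. Then (1.6) gives $G=\omega^{-1}ww^T$. So $GJ_c$ has the eigenvalue $0$ with multiplicity $p$, and the simple eigenvalue

$$\mu=\omega^{-1}w^TJ_cw=(p+1)\omega-2p\in(0,2),$$

with eigenvector $w$.

Now take $c$ slightly larger than $2/\omega$. Both $J_c$ and $M+M^T$ have index $p$. The matrix $GJ_c$ has a simple eigenvalue in $(0,2)$, with an eigenvector $w_c$ satisfying $w_c^TJ_cw_c>0$. Its other $p$ eigenvalues are close to zero.

The $J_c$-orthogonal complement of $w_c$ is negative definite, and it is invariant under the $J_c$-selfadjoint matrix $GJ_c$. It therefore has a $J_c$-orthogonal basis of eigenvectors $v_i$, with real eigenvalues $\mu_i$.

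In the basis $w_c,v_1,\dots,v_p$, the form $J_cGJ_c$ is diagonal. Its first entry is positive and the others are $\mu_i\,v_i^TJ_cv_i$. Since this form is congruent to $M+M^T$, all $\mu_i$ are positive. Hence the spectrum of $GJ_c$ lies in $(0,2)$. $\square$

By Theorems 2.1 and 2.3, a nondegenerate critical point of odd index is unstable for every $\omega\in(0,2)$, in all coordinates that give the Hessian a positive diagonal. Next we show that the bound on $\omega$ in Theorem 3.2 is exact in the smallest possible dimension.

**Theorem 3.3.** *Under (S), no saddle point is attracting if $k\le2$. For $k=3$, attracting saddle points exist if and only if $\omega>4/3$.*

*Proof.* An attracting saddle point has $\rho(H)\le1$ and even index. Also $p<k$, since $D\succ0$. This settles $k\le2$. For $k=3$ it forces $p=2$, and Theorem 3.2 gives existence when $\omega>4/3$.

Suppose that $k=3$, $\rho(H)\le1$ and $\delta:=2-\omega\ge2/3$. After a diagonal congruence, $M$ is unit lower triangular and $J=Y-\delta I$, where $Y=M+M^T$. Let $a,b,c$ be the entries of $M$ below the diagonal, and put $\sigma=a^2+b^2+c^2$. Direct calculation gives

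$$y:=\det Y=8-2\sigma+2abc,\qquad\det G=y/8,\qquad\operatorname{tr}(M^{-1}M^T)=3-\sigma+abc .$$

Therefore

$$\tau:=\operatorname{tr}(GJ)=\operatorname{tr}(M^{-1}J)=\frac y2+2-3\delta\le\frac y2 .$$

The eigenvalues of $GJ$ are nonzero and lie in the disc $|\mu-1|\le1$, so $\tau>0$.

By Theorem 2.3, $Y$ has eigenvalues $\xi,-\eta_1,-\eta_2$ with $\eta_i>0$. Its trace is $6$, so $\xi=6+\eta_1+\eta_2$. Hence $(\xi-\delta)(\eta_1+\delta)>\xi\eta_1$, and

$$\det J=(\xi-\delta)(\eta_1+\delta)(\eta_2+\delta)>y .$$

It follows that $\det(GJ)>y^2/8\ge\tau^2/2$.

Now number the eigenvalues of $GJ$ so that $\mu_1$ is real, and hence positive. From $(1-\mu_2)(1-\mu_3)\le1$ we get $\mu_2\mu_3\le\mu_2+\mu_3$. Thus

$$\det(GJ)\le\mu_1(\mu_2+\mu_3)\le\tau^2/4,$$

a contradiction. $\square$

**Example 3.4.** In the Gauss–Seidel case $\omega=1$, five unknowns suffice. The circulant matrix

$$J=\begin{pmatrix}3&3&5&5&3\\3&3&3&5&5\\5&3&3&3&5\\5&5&3&3&3\\3&5&5&3&3\end{pmatrix}$$

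has the eigenvalue $19$ and the double eigenvalues $-1\pm\sqrt5$, so $p=2$. The matrix $54G$ is symmetric Toeplitz with first row $(18,-9,-6,6,10)$. On vectors of the forms $(a,b,0,-b,-a)$ and $(a,b,c,b,a)$, the matrix $54GJ$ acts respectively as

$$\begin{pmatrix}30&14\\-48&-18\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}84&164&113\\-12&18&-6\\-36&-132&-60\end{pmatrix}.$$

The characteristic polynomials are $z^2-12z+132$ and $z^3-42z^2+636z-12312$. We need $|z|^2<108\operatorname{Re}z$ at every root.

For the quadratic this reads $132<648$. The cubic has a root in $(33,34)$, which satisfies the inequality. Its other two roots have sum in $(8,9)$ and product in $(362,374)$. They are therefore conjugate, and $374<54\cdot8$ gives the inequality for them. So $\rho(H)<1$, although both Gauss–Seidel iterations diverge.

**Remark 3.5.** Theorem 2.6 determines which negative spectra occur. It does not say that every matrix with such a spectrum has $\rho(H)<1$. We have not determined the least dimension of an attracting saddle point for $\omega\le4/3$. For $\omega=1$, Theorem 3.3 and Example 3.4 show that it is four or five.
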